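# Size Generalization Rates on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the training graphs must be in order to determine a message passing network on graphs of every size. Existing rates mostly concern dense graphs, or assume that all graphs come from a common regular limit. We determine the worst-case rate for Lipschitz networks with mean readout, over all graphs of degree at most $\Delta\ge3$ with $d$-dimensional node features. The discrepancy between two networks on arbitrary graphs exceeds their discrepancy on graphs with at most $n$ nodes by $O(n^{-1/D})$, and this order is attained. The exponent $D$ is the dimension of the information exchanged across one edge, and we compute it for every depth and every sequence of widths. It is linear in the depth $L$ for narrow networks with skip connections, and equals $2d\,((\Delta-1)^L-1)/(\Delta-2)$ for wide networks. The upper bound comes from sampling nodes and rewiring their edges. The lower bound comes from a network that tests whether its input approximates a group of rotations acting on a sphere.

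## 1 Introduction

The parameters of a graph neural network (GNN) do not depend on the size of its input. It is therefore common to train on small graphs, where labels are cheap, and to predict on large ones. This can fail, since networks that agree on the training graphs may disagree on larger graphs [27]. One would like to know which training size limits the disagreement to a prescribed level.

For a dense graph, the subgraph induced by $n$ random nodes is a good small substitute. In a large sparse graph, that subgraph typically has no edges. Cutting out connected pieces does not help either, because in an expander a constant fraction of every small piece lies on its boundary. Le and Jegelka [15] identify transferability on sparse graphs as an open problem, and prove bounds under regularity assumptions on a limit operator. Levin and Chandrasekaran [17] pose the worst-case question for general model classes: how fast does the discrepancy between two models on inputs of size at most $n$ approach their discrepancy on all inputs?

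In this paper, we answer that question for Lipschitz message passing networks on bounded-degree graphs with continuous features. We assume no generative model and no limit object. Our upper and lower bounds match up to constant factors (Theorem 4.1).

**Related Work.** Transferability is well studied for graphs drawn from a graphon or a latent-position model [14, 22, 24], and [18] develops a general framework based on continuity in a limit space. The work closest to ours is [17], whose formulation we adopt. It gives upper bounds for input domains that are closed under sampling with replacement or under random binning. Neither map suits our domain: the first loses the edges, and the second merges nodes and does not preserve the degree bound.

On sparse graphs, the outputs on two inputs can be compared through a distance between their local statistics [6, 23]. Amran et al. [1] give a compact metric, covering sparse graphs of all sizes, under which message passing networks are equicontinuous. These results do not determine how close an $n$-node graph can come to a given large one.

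For graphs without features, a compactness argument of Alon shows that local statistics can be approximated by graphs of bounded size, but gives no bound [19, Ch. 19]. Fichtenberger et al. [12] obtain an explicit bound for graphs of high girth by rewiring edges. Bordenave and Caputo [5] realize tree statistics by matching half-edges of equal type. Our upper bound uses this matching idea with continuous types. We combine it with multiscale matching [8] and with a randomized form of Beck–Fiala rounding [3, 4, 20].

Our lower bound uses rotations with a spectral gap [7, 21, 25]. Discretizations of such actions are known to produce expanders [26]. The generic linear layers in our construction are in the spirit of random linear network coding [13].

**Main Contributions.** We identify the dimension $D$ of the information that a network passes across an edge (Proposition 3.1). We prove that the optimal rates of size generalization and of sketching are both of order $n^{-1/D}$ (Theorem 4.1). For unrestricted widths, a sketch that does not depend on the network attains this rate (Theorem 4.2). The lower bound is realized by networks that agree *exactly* on all graphs with at most $n$ nodes and differ on a graph with $O(n)$ nodes (Theorem 4.3). It therefore applies to every learning algorithm.

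## 2 Problem Statement

Fix integers $d\ge1$, $\Delta\ge3$ and $L\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,\Delta,L)$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$.

**Graph Domain.** Let $\mathcal G$ be the set of nonempty finite simple undirected graphs of maximum degree at most $\Delta$, in which every node $v$ has a feature $x_v\in\mathbb B^d$. Let $\mathcal G_n$ contain the graphs with at most $n$ nodes. The set of neighbors of $v$ is $\mathcal N(v)$.

**Network Model.** A network starts from $s_v^0=h_v^0=x_v$ and computes, for $1\le l\le L$,

$$
h_v^l=\phi_l\Big(s_v^{l-1},\sum_{u\in\mathcal N(v)}\psi_l(s_u^{l-1})\Big),\qquad s_v^l=(s_v^{l-1},h_v^l).
$$

Its output is

$$
f(G)=\rho\big(\bar h(G)\big),\qquad \bar h(G)=\frac1{|V(G)|}\sum_{v\in V(G)}h_v^L .
$$

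The maps $\phi_l$, $\psi_l$ and $\rho$ are $1$-Lipschitz maps from Euclidean spaces into unit balls, and $\rho$ is scalar. The state $s_v^l$ retains the earlier layers, so skip connections are allowed.

For $m=(m_1,\dots,m_{L-1})$ with $m_l\in\{0,1,\dots,\infty\}$, let $\mathcal F_m$ be the class of networks with $\dim h^l\le m_l$ for all $1\le l<L$. The messages and $h^L$ may have any finite dimension. We write $m=\infty$ when no width is restricted.

**Performance Measures.** Following [17], define

$$
e_n(f,g)=\sup_{G\in\mathcal G_n}|f(G)-g(G)|,\qquad e_\infty(f,g)=\sup_{G\in\mathcal G}|f(G)-g(G)|.
$$

Here $f$ plays the role of the target and $g$ that of the trained model. The *size generalization gap* is

$$
\mathrm{gen}_n(m)=\sup_{f,g}\big(e_\infty(f,g)-e_n(f,g)\big),
$$

where the supremum is over pairs whose widths add up to at most $m_l$ in each layer $1\le l<L$. The *sketching error* measures how well a small graph can stand in for a large one:

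$$
\mathrm{sk}_n(m)=\sup_{f\in\mathcal F_m}\ \sup_{G\in\mathcal G}\ \inf_{H\in\mathcal G_n}|f(G)-f(H)|.
$$

## 3 The Edge Dimension of a Network

Suppose that two ordered edges $(v,u)$ and $(v',u')$ carry nearly the same pair of states. Replacing them by $(v,u')$ and $(v',u)$ then has little effect on the network. The size of a good sketch should thus be governed by the set of pairs $(s_v^{L-1},s_u^{L-1})$. We define the *edge dimension* $D(m)$ by

$$
a_0=d,\qquad a_l=\min\{a_{l-1}+m_l,\ d+(\Delta-1)a_{l-1}\},\qquad D(m)=2a_{L-1}.
\tag{1}
$$

The minimum reflects two limits on what a node can tell a neighbor. One more layer adds at most $m_l$ coordinates. Moreover, the node can only report its own feature and what it has heard from its other $\Delta-1$ neighbors. We always have $2\le D(m)\le D(\infty)$.

**Stacks.** Our upper bounds hold for a wider class of layers. A *stack* computes

$$
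h_v^l=F_{l,k}\big(s_v^{l-1};s_{u_1}^{l-1},\dots,s_{u_k}^{l-1}\big),\qquad \mathcal N(v)=\{u_1,\dots,u_k\}.
$$

Each $F_{l,k}$ is symmetric in the neighbors, bounded in norm by $2$, and $2$-Lipschitz in each argument. The layers of one network form a stack. So do the layers of two networks run side by side, with their widths added. Any other constant in place of $2$ only changes $C$, so the upper bounds also cover mean, maximum and Lipschitz attention aggregation.

**Proposition 3.1 (Edge Signatures).** *Consider a stack with widths at most $m$. There is a metric space $P$ of diameter at most $C$ that can be covered by $C\delta^{-D(m)}$ balls of radius $\delta$, for every $\delta\in(0,1]$, and that has the following property. Every ordered edge $(v,u)$ of every $G\in\mathcal G$ has a signature $\tau(v,u)\in P$, and*

$$
|s_v^{L-1}-s_{v'}^{L-1}|+|s_u^{L-1}-s_{u'}^{L-1}|\le C\operatorname{dist}\big(\tau(v,u),\tau(v',u')\big).
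$$

*For $m=\infty$, both $P$ and $\tau$ can be chosen independently of the stack.*

The proof is given in Appendix A. The next proposition uses the signatures to build a small graph.

**Proposition 3.2 (Rewiring).** *For every stack with widths at most $m$, every $G\in\mathcal G$ and every $n\ge1$, there is a random graph $H\in\mathcal G_n$ such that*

$$
\mathbb E\,|\bar h(H)-\bar h(G)|\le Cn^{-1/D(m)}.
$$

*For $m=\infty$, the law of $H$ does not depend on the stack.*

We sample two sets of nodes and cut all their edges. We then join the loose ends of one set to loose ends of the other that have similar signatures. The details are in Appendix B.

## 4 Size Generalization

We first state the rate, and then give stronger forms of its upper and lower halves.

### 4.1 The Optimal Rate

**Theorem 4.1 (Size Generalization Rate).** *For all widths $m$ and all $n\ge1$,*

$$
c\,n^{-1/D(m)}\le\mathrm{gen}_n(m)\le C\,n^{-1/D(m)},\qquad
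c\,n^{-1/D(m)}\le\mathrm{sk}_n(m)\le C\,n^{-1/D(m)}.
$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. To guarantee a small gap $\varepsilon$, a training size of order $\varepsilon^{-D(m)}$ is therefore necessary and sufficient. Table 1 lists three cases.

| Setting | Edge dimension $D$ |
|---|---|
| One layer | $2d$ |
| Constant width $m_l=w\le(\Delta-1)d$ | $2\big(d+(L-1)w\big)$ |
| Unrestricted widths | $2d\,\dfrac{(\Delta-1)^L-1}{\Delta-2}$ |

*Table 1: The gap at training size $n$ is of order $n^{-1/D}$. For narrow networks the exponent does not depend on the degree.*

If each of the two networks ranges over $\mathcal F_m$, the gap lies between $\mathrm{gen}_n(m)$ and $\mathrm{gen}_n(2m)$. These coincide for unrestricted widths.

### 4.2 A Universal Sketch

**Theorem 4.2 (Network-Independent Sketch).** *For every $n$ there is a randomized map $\mathsf S_n:\mathcal G\to\mathcal G_n$ such that, for all $f\in\mathcal F_\infty$ and $G\in\mathcal G$,*

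$$
\mathbb E\,|f(\mathsf S_nG)-f(G)|\le Cn^{-1/D(\infty)}.
$$

This tells a learner which small graphs to label. For every target $f$, model $g$ and test graph $G$,

$$
|f(G)-g(G)|\le\mathbb E\,|f(\mathsf S_nG)-g(\mathsf S_nG)|+Cn^{-1/D(\infty)}.
$$

The average error on a collection of large graphs is thus controlled by the average error on their sketches, whatever the widths.

### 4.3 Lower Bound

**Theorem 4.3 (Hard Networks).** *Let $D=D(m)$.*

1. *There is a single $f\in\mathcal F_m$ with $e_\infty(f,0)-e_n(f,0)\ge cn^{-1/D}$ for all $n\ge1$.*
2. *For every $n\ge1$, there is $f_n\in\mathcal F_m$ that vanishes on $\mathcal G_n$ and is at least $cn^{-1/D}$ on some graph with at most $Cn$ nodes.*

Consider a learner that receives the exact value of a target in $\mathcal F_\infty$ on every graph of $\mathcal G_n$. It cannot distinguish $f_n$ from the zero network. By Theorem 4.1, on the other hand, any network that fits the data has error $O(n^{-1/D(\infty)})$ on all graphs. The minimax uniform error is therefore of order $n^{-1/D(\infty)}$.

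The idea of the proof is to hide a point of the sphere $\mathbb S^D$ at each node. The feature of a node stores only $d$ linear measurements of its point. After $L-1$ layers, however, the two ends of an edge together hold enough measurements to recover it. The last layer checks that the points of adjacent nodes differ by prescribed rotations. Since these rotations have a spectral gap, passing the check with average error $\varepsilon$ forces the points to spread over the sphere at a resolution of order $\varepsilon$. This takes order $\varepsilon^{-D}$ nodes.

The maps defining $f_n$ can be taken to be ReLU networks. For unrestricted widths, the rate is unchanged when skip connections are removed. Appendix C.2 verifies both statements.

## 5 Conclusion

We determined the worst-case rate at which small bounded-degree graphs pin down a Lipschitz message passing network. The exponent is the dimension of what crosses a single edge, and recursion (1) describes how it depends on features, width, depth and degree.

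We have not optimized the dependence of the constants on $(d,\Delta,L)$. For narrow networks without skip connections, our bounds leave a gap in the exponent (Appendix C.2). It would also be useful to know how much smoother layers can improve the rate.

---

# Supplementary Material

We abbreviate $D=D(m)$. Given $(d,\Delta,L)$, the sequence $(a_l)$ takes only finitely many values. Constants that depend on it can therefore be absorbed into $c$ and $C$.

## A Edge Signatures

**Proof of Proposition 3.1.** Call a metric space *$a$-small* if it has diameter at most $C$ and can be covered by $C\delta^{-a}$ balls of radius $\delta$ for all $\delta\in(0,1]$.

For $0\le l<L$, we construct an $a_l$-small space $P_l$ and maps $\Theta_l^0,\dots,\Theta_l^l$ that are $C$-Lipschitz and bounded by $2$. They have the property that every ordered edge $(v,u)$ has a parameter $\theta_{vu}\in P_l$ with

$$
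h_v^j=\Theta_l^j(\theta_{vu},s_u^{j-1}),\qquad 0\le j\le l.
\tag{A.1}
$$

For $j=0$ the second argument is absent. We start from $P_0=\mathbb B^d$ and $\theta_{vu}=x_v$. The inductive step depends on which term attains the minimum in (1).

*Case $a_l=a_{l-1}+m_l$.* Take $P_l=P_{l-1}\times2\mathbb B^{\dim h^l}$ and append $h_v^l$ to the parameter. Here $m_l\le a_l\le D(\infty)$, so the covering constant is bounded in terms of $(d,\Delta,L)$.

*Case $a_l=d+(\Delta-1)a_{l-1}$.* Take

$$
P_l=\bigsqcup_{k=0}^{\Delta-1}\mathbb B^d\times P_{l-1}^k,
$$

where distinct pieces lie at a constant distance that exceeds their diameters. This space is $a_l$-small. If $w_1,\dots,w_k$ are the neighbors of $v$ other than $u$, let $\theta_{vu}$ consist of $x_v$ and the parameters $\theta_{w_1v},\dots,\theta_{w_kv}\in P_{l-1}$.

To evaluate $\Theta_l^j$, set $h_v^0=x_v$ and compute, for $i=0,\dots,j-1$,

$$
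h_{w_r}^i=\Theta_{l-1}^i(\theta_{w_rv},s_v^{i-1})\quad(r\le k),\qquad
h_v^{i+1}=F_{i+1,k+1}\big(s_v^i;s_u^i,s_{w_1}^i,\dots,s_{w_k}^i\big).
$$

This uses only $\theta_{vu}$ and $s_u^{j-1}$. The resulting map is bounded, and it is $C$-Lipschitz on each piece. It is therefore $C$-Lipschitz on their union.

Finally, let $P=P_{L-1}\times P_{L-1}$ and $\tau(v,u)=(\theta_{vu},\theta_{uv})$. Apply (A.1) to both orientations of the edge, successively for $j=0,\dots,L-1$. This expresses $(s_v^{L-1},s_u^{L-1})$ as a $C$-Lipschitz function of $\tau(v,u)$.

When $m=\infty$, only the second case occurs, and neither the spaces nor the parameters depend on the stack. ∎

## B Proof of the Upper Bounds

We use a sample that is balanced at all scales. This avoids a logarithmic loss when $D=2$.

**Lemma B.1 (Balanced sampling).** *Let $|V|=N\ge k\ge1$. For $0\le j\le J$, let $\mathcal P_j$ be a finite set with weights $w_v(S)\ge0$, such that $\sum_{S\in\mathcal P_j}w_v(S)\le\Delta$ for all $v\in V$. Put $b_j=14\Delta\,2^{(J-j)/2}$. There is a random $k$-element set $U\subseteq V$ with the following properties.*

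*(a) Almost surely, for all $j$ and all $S\in\mathcal P_j$,*

$$
\Big|\sum_{v\in U}w_v(S)-\frac kN\sum_{v\in V}w_v(S)\Big|\le b_j.
$$

*(b) For any fixed vectors $(g_v)_{v\in V}$ in a Euclidean unit ball,*

$$
\mathbb E\Big|\frac1k\sum_{v\in U}g_v-\frac1N\sum_{v\in V}g_v\Big|\le\frac5{\sqrt k}.
$$

**Proof of Lemma B.1.** We run a random walk $y\in[0,1]^V$, started at $y_v=k/N$. Let $A=\{v:0<y_v<1\}$, and call $S\in\mathcal P_j$ *heavy* if $\sum_{v\in A}w_v(S)>b_j$. The number of heavy elements over all levels is at most $\sum_j\Delta|A|/b_j\le|A|/4$.

While $|A|\ge4$, consider the vectors $\xi$ supported on $A$ that satisfy $\sum_v\xi_v=0$ and $\sum_v\xi_vw_v(S)=0$ for every heavy $S$. They form a space of dimension $r\ge 3|A|/4-1\ge|A|/2$. Choose an orthonormal basis $\xi^1,\dots,\xi^r$, and let $\epsilon>0$ be the largest number for which all $2r$ points $y\pm\epsilon\xi^i$ lie in $[0,1]^V$. Move to one of these points uniformly at random.

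Each step shrinks $A$ with probability at least $1/(2N)$. The walk therefore stops almost surely, at a point $y^*$ with $|A|\le3$. Round the remaining coordinates to $0$ or $1$ while keeping the sum equal to $k$, and let $U$ be the support.

For (a), the sum $\sum_vy_vw_v(S)$ is constant while $S$ is heavy. Once $S$ is no longer heavy, all later changes total at most $b_j$. No element is heavy when the walk stops, so this includes the final rounding.

For (b), an increment $\delta y$ has $|\delta y|=\epsilon$. Conditionally on the past,

$$
\mathbb E\Big|\sum_v\delta y_v\,g_v\Big|^2=\frac{\epsilon^2}r\sum_{i=1}^r\Big|\sum_v\xi_v^ig_v\Big|^2\le\frac{\epsilon^2}r\sum_{v\in A}|g_v|^2\le2\epsilon^2.
$$

The walk is a bounded martingale, so its increments are orthogonal. Hence

$$
\mathbb E\Big|\sum_v\Big(y_v^*-\frac kN\Big)g_v\Big|^2\le2\sum_v\operatorname{Var}(y_v^*)\le2\sum_v\mathbb E\,y_v^*=2k.
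$$

The final rounding adds at most $3$ to the norm, and $(\sqrt{2k}+3)/k\le5/\sqrt k$. ∎

**Proof of Proposition 3.2.** Let $N=|V(G)|$. If $N\le n$, take $H=G$. If $n<2\Delta$, any one-node graph works after enlarging $C$. Otherwise, set

$$
k=\lfloor n/(2\Delta)\rfloor\ge n/(4\Delta),\qquad J=\lfloor\log_2k^{1/D}\rfloor.
$$

**Step 1 (Sampling).** There are nested partitions $\mathcal P_0=\{P\},\mathcal P_1,\dots,\mathcal P_J$ of the signature space such that $\mathcal P_j$ has at most $C2^{jD}$ cells, each of diameter at most $C2^{-j}$. To obtain them, take a $2^{-j}$-net for each $1\le j\le J$ and a single point for $j=0$. Send each point of $P$ to a nearest point of the finest net, and each net point to a nearest point of the preceding net. The cells are the fibers of the composed maps.

Draw $U$ and $U'$ from Lemma B.1 with the respective weights

$$
w_v(S)=\#\{u\in\mathcal N(v):\tau(v,u)\in S\},\qquad
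w'_v(S)=\#\{u\in\mathcal N(v):\tau(u,v)\in S\}.
$$

A *left stub* is an ordered edge $(v,u)$ with $v\in U$. A *right stub* is an ordered edge $(v',u')$ with $u'\in U'$. We have $\sum_vw_v(S)=\sum_vw'_v(S)$. By part (a) of the lemma, the numbers of left and right stubs with signature in a cell of $\mathcal P_j$ differ by at most $2b_j$.

**Step 2 (Matching).** Match as many left stubs to right stubs as possible within each cell of $\mathcal P_J$. Continue with the remaining stubs in $\mathcal P_{J-1}$, and so on down to $\mathcal P_0$. After level $j$, at most $2b_j|\mathcal P_j|$ stubs remain. Since $D\ge2$, the total signature distance between matched stubs is at most

$$
C2^{-J}k+C\sum_{j<J}2^{-j}b_{j+1}|\mathcal P_{j+1}|
\le C2^{-J}k+C2^{J/2}\sum_{j<J}2^{j(D-3/2)}
\le Ck^{1-1/D}.
\tag{B.1}
$$

At the end, at most $2b_0\le Ck^{1-1/D}$ stubs are unmatched.

Let $H_0$ be the bipartite multigraph on the disjoint union of $U$ and $U'$, with features inherited from $G$. It has one edge $vu'$ for every matched pair $\big((v,u),(v',u')\big)$. Its degrees are at most $\Delta$. We run the stack on $H_0$, counting neighbors with multiplicity.

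**Step 3 (Error propagation).** Let

$$
E_l=\sum_{v\in V(H_0)}|s_v^l(H_0)-s_v^l(G)|,
$$

so that $E_0=0$. Suppose that all stubs of $v\in U$ are matched. Then each neighbor $u$ of $v$ in $G$ is replaced by a neighbor $u'$ in $H_0$. By Proposition 3.1, for $l\le L$,

$$
|s_{u'}^{l-1}(H_0)-s_u^{l-1}(G)|\le|s_{u'}^{l-1}(H_0)-s_{u'}^{l-1}(G)|+C\operatorname{dist}\big(\tau(v,u),\tau(v',u')\big).
$$

The symmetric statement holds for nodes of $U'$. At a node with an unmatched stub, $h^l$ changes by at most $4$.

Summing the Lipschitz inequalities and using (B.1), we get $E_l\le CE_{l-1}+Ck^{1-1/D}$. Thus $E_L\le Ck^{1-1/D}$. Applying Lemma B.1(b) to the vectors $h_v^L(G)/2$ gives

$$
\mathbb E\,|\bar h(H_0)-\bar h(G)|\le Ck^{-1/D}+10k^{-1/2}\le Cn^{-1/D}.
$$

**Step 4 (Removing parallel edges).** Let $H$ have node set $V(H_0)\times\mathbb Z_\Delta$, and give $(v,i)$ the feature of $v$. Number the parallel edges between $v\in U$ and $u'\in U'$ by distinct elements $r\in\mathbb Z_\Delta$. For the edge numbered $r$, join $(v,i)$ to $(u',i+r)$ for all $i$.

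The graph $H$ is simple, has degrees at most $\Delta$, and has $2k\Delta\le n$ nodes. By induction on the layer, $(v,i)$ has the same state as $v$ has in $H_0$. Hence $\bar h(H)=\bar h(H_0)$. The construction depends on the stack only through $P$ and $\tau$, which proves the claim for $m=\infty$. ∎

**Proof of Theorem 4.2 and of the upper bounds in Theorem 4.1.** Since $\rho$ is $1$-Lipschitz, Proposition 3.2 gives Theorem 4.2 and the bound on $\mathrm{sk}_n(m)$.

For $\mathrm{gen}_n(m)$, apply the proposition to the stack formed by $f$ and $g$ side by side. For each $G$, some $H\in\mathcal G_n$ satisfies $|f(G)-f(H)|+|g(G)-g(H)|\le Cn^{-1/D}$. Therefore $|f(G)-g(G)|\le e_n(f,g)+Cn^{-1/D}$. ∎

## C Proof of the Lower Bounds

Let $\mu$ be the uniform probability measure on $\mathbb S^D\subset\mathbb R^{D+1}$. We use the following published results.

- **Spectral gap** [7, 21, 25]. For every $D\ge2$, there are rotations $R_1,\dots,R_p\in SO(D+1)$ and $\kappa>0$ such that, for all $F\in L^2(\mu)$,
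$$
\sum_{i=1}^p\|F\circ R_i-F\|_2^2\ge\kappa\operatorname{Var}_\mu(F).
\tag{C.1}
$$
- **Equal-area partitions** [11, 16]. For every $K\ge1$, the sphere $\mathbb S^D$ has a partition into $K$ measurable sets of measure $1/K$ and diameter at most $CK^{-1/D}$.
- **Large girth** [10]. There are finite connected $\Delta$-regular graphs of arbitrarily large girth.
- **Local lemma** [9]. Consider finitely many events, each independent of the family of all but at most $r\ge1$ of the others. If each has probability at most $1/(4r)$, then with positive probability none occurs.

**The base graph.** Fix a finite connected $\Delta$-regular graph $Q$ of girth greater than $2L$, with at least $p$ edges outside a spanning tree. This is possible because $\Delta\ge3$. We call its nodes *colors*, and we declare one orientation of each edge to be *forward*.

Assign rotations $R_{qq'}=R_{q'q}^{-1}$ to the ordered edges of $Q$. On $p$ forward edges outside the tree we place $R_1,\dots,R_p$. All other edges receive the identity.

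A *cover* is a graph with colors $q_v$ in which the neighbors of every node $v$ correspond bijectively, through their colors, to the neighbors of $q_v$ in $Q$. An edge $(v,u)$ of a cover is forward if $(q_v,q_u)$ is. Let $\mathcal B(v,u)$ be the set of nodes within distance $L-1$ of $v$ or $u$. By the girth assumption, it induces a tree, and the colors map it bijectively onto the corresponding set in $Q$.

### C.1 Encoding Lemmas

Given inputs $y_v\in\mathbb R^d$ on a cover, consider the linear recursion

$$
t_v^0=y_v,\qquad
t_v^l=\Big(t_v^{l-1},\ W_{q_v}^l\big(t_v^{l-1},(t_u^{l-1})_{u\in\mathcal N(v)}\big)\Big)\in\mathbb R^{a_l},\qquad 1\le l<L.
\tag{C.2}
$$

The neighbors are ordered by color, and $W_q^l$ is a linear map with $a_l-a_{l-1}\le m_l$ outputs. We call the coordinates added at layer $j$ the $j$-th *block*.

For an edge $(v,u)$ with colors $e=(q_v,q_u)$, we can write

$$
(t_v^{L-1},t_u^{L-1})=\sum_{w\in\mathcal B(v,u)}B_{e,q_w}\,y_w\in\mathbb R^D.
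\tag{C.3}
$$

The matrices $B_{e,q}$ do not depend on the cover. Let $B_e$ be the matrix obtained by placing them side by side.

**Lemma C.1 (The edge dimension is attained).** *The maps $W_q^l$ can be chosen so that every $B_e$ has rank $D$.*

**Proof of Lemma C.1.** We work on the universal covering tree of $Q$. For an edge $(v,u)$, let $\mathbb T_{v|u}$ be the component of $v$ after the edge is deleted. Let $\tilde t_{v|u}^{\,l}$ be the state of $v$ when (C.2) is run on $\mathbb T_{v|u}$ with the state of $u$ replaced by zero.

If the state of $u$ is replaced by a vector $\sigma$ instead, then by linearity the state of $v$ becomes $\tilde t_{v|u}^{\,l}+X_{v|u}\sigma$ for a matrix $X_{v|u}$. Block $j$ of $X_{v|u}\sigma$ depends only on the blocks of $\sigma$ with index less than $j$.

We choose the layers inductively so that every $\tilde t_{v|u}^{\,l}$, as a function of the inputs on $\mathbb T_{v|u}$, is onto $\mathbb R^{a_l}$. For $l=0$ this is clear. Assume that it holds for $l-1$, and let $w_1,\dots,w_{\Delta-1}$ be the other neighbors of $v$. In the computation on $\mathbb T_{v|u}$, put

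$$
\xi=(y_v,t_{w_1}^{l-1},\dots,t_{w_{\Delta-1}}^{l-1})\in\mathbb R^{d+(\Delta-1)a_{l-1}}.
$$

For a linear map $\Lambda$ determined by the earlier layers, the states satisfy

$$
t_v^{l-1}=\Lambda\xi,\qquad t_{w_i}^{l-1}=\tilde t_{w_i|v}^{\,l-1}+X_{w_i|v}\,t_v^{l-1}.
\tag{C.4}
$$

Given the inputs, these equations determine the states uniquely, one block at a time.

The vector $\xi$ can take any value. Indeed, given a desired value, (C.4) tells us the required values of $y_v$ and of the $\tilde t_{w_i|v}^{\,l-1}$. These depend on disjoint sets of inputs, and each is attainable by the induction hypothesis. The hypothesis also shows that $\Lambda$ has rank $a_{l-1}$.

Since $y_v$ is part of $t_v^{l-1}$, a suitable $W_{q_v}^l$ makes the new block any prescribed linear function of $\xi$. By (1), $a_l\le\dim\xi$. Some choice therefore makes $\xi\mapsto\tilde t_{v|u}^{\,l}$ onto. Surjectivity is the nonvanishing of a polynomial in $W_{q_v}^l$, and this polynomial depends only on $(q_v,q_u)$. A generic choice satisfies all of these finitely many conditions, which completes the induction.

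On the whole tree, at layer $L-1$, we have

$$
t_v=\tilde t_{v|u}+X_{v|u}t_u,\qquad t_u=\tilde t_{u|v}+X_{u|v}t_v.
$$

Again the solution is unique, and $\tilde t_{v|u}$ and $\tilde t_{u|v}$ can be prescribed independently. Hence $(t_v,t_u)$ takes every value in $\mathbb R^D$. ∎

Fix these maps. For $w\in\mathcal B(v,u)$, let $R_{v\to w}$ be the composition of the edge rotations along the path from $v$ to $w$ in that tree, with the first edge applied first. Given matrices $A_w\in\mathbb R^{d\times(D+1)}$, define

$$
T_{vu}=\sum_{w\in\mathcal B(v,u)}B_{e,q_w}A_wR_{v\to w}\in\mathbb R^{D\times(D+1)}.
\tag{C.5}
$$

**Lemma C.2 (Well-conditioned measurements).** *There are $c_1\in(0,1)$, $M\ge1$ and a finite set $\mathcal A$ of matrices of operator norm at most $M$ with the following property. For every finite cover and all points $z_v\in\mathbb S^D$, one can choose $A_v\in\mathcal A$ so that, on every forward edge, $T_{vu}$ has rank $D$ and has a unit kernel vector $\nu_{vu}$ with $\langle\nu_{vu},z_v\rangle\ge c_1$.*

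**Proof of Lemma C.2.** Draw the $A_w$ independently with standard Gaussian entries. For a forward edge, $T_{vu}$ equals $B_e$ times a standard Gaussian matrix. Let $\sigma_{vu}$ be the smallest singular value of the square matrix obtained by appending the row $z_v^\top$ to $T_{vu}$. By rotation invariance, the law of $\sigma_{vu}$ depends only on $e$. By Lemma C.1, $\sigma_{vu}>0$ almost surely.

Call the edge *bad* if $\sigma_{vu}<2c_1$, or if $\|A_w\|>M$ for some $w\in\mathcal B(v,u)$. Each set $\mathcal B(v,u)$ meets at most $C$ others. For small $c_1$ and large $M$, the local lemma gives a choice with no bad edge.

Round each $A_w$ to a finite net $\mathcal A$ of the ball $\{\|A\|\le M\}$, fine enough that each $T_{vu}$ changes by at most $c_1$ in operator norm. Then $\sigma_{vu}\ge c_1$. It follows that $T_{vu}$ has rank $D$, and that a unit kernel vector $\nu$ satisfies $|\langle\nu,z_v\rangle|\ge c_1$. We choose its sign accordingly. ∎

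Let $\mathcal T$ be the finite set of pairs $(T,\nu)$, where $T$ is a rank-$D$ matrix of the form (C.5) with all $A_w\in\mathcal A$, and $\nu$ is a unit kernel vector of $T$. With $T^+$ the pseudoinverse, define the decoder

$$
Z_{T,\nu}(t)=T^+t+\sqrt{\max\{1-|T^+t|^2,\ c_1^2\}}\ \nu.
$$

These finitely many maps are $C$-Lipschitz. Since $T^+T$ is the orthogonal projection onto $\nu^\perp$,

$$
Z_{T,\nu}(Tz)=z\qquad\text{whenever }z\in\mathbb S^D\text{ and }\langle\nu,z\rangle\ge c_1.
\tag{C.6}
$$

### C.2 Proof of Theorem 4.3

We first build a network whose maps are bounded by $C$ and $C$-Lipschitz. We normalize it in Step 5.

**Step 1 (Features and hidden layers).** A *label* consists of a color $q$, together with an element of $\mathcal T$ for each forward edge leaving $q$. There are finitely many labels. Choose a center $o_\lambda$ for each label $\lambda$ and a radius $\beta>0$, so that the closed balls of radius $2\beta$ around the centers are disjoint and lie in $\mathbb B^d$. We call these balls *outer cells*. The concentric balls of radius $\beta$ are *inner cells*.

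If $x_v$ lies in the outer cell of $\lambda$, we give $v$ that label and its color, and we set

$$
y_v=M(x_v-o_\lambda)/\beta,\qquad t_v^l=(y_v,h_v^1,\dots,h_v^l).
$$

A node $v$ is *legible* if its feature and those of its neighbors lie in outer cells, and the colors of its neighbors are exactly the neighbors of $q_v$ in $Q$, each occurring once. It is *clean* if, in addition, all of these features lie in inner cells.

Take Lipschitz functions $\zeta,\chi_q:\mathbb R^d\to[0,1]$ as follows. The function $\zeta$ is $0$ on the inner cells and $1$ outside the outer cells. The function $\chi_q$ is $1$ on the outer cells of color $q$ and $0$ on the other outer cells. Every layer uses the message

$$
\psi_l(s)=\Big(\zeta(x),\ \big(\chi_q(x),\ \chi_q(x)\,s\big)_{q\in V(Q)}\Big),
$$

where $x$ is the feature contained in $s$. We first project $s$ onto a ball that contains all attainable states, so that $\psi_l$ is bounded and Lipschitz.

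At a legible node, the sum of the messages lists the states of the neighbors by color. Consider a function of these states and of $s_v$ that is bounded and Lipschitz for each fixed list of labels. Since the cells are separated, it is a Lipschitz function of $\big(s_v,\sum_u\psi_l(s_u)\big)$ on legible configurations. Kirszbraun's theorem, followed by a projection onto a ball, extends it to a bounded Lipschitz map $\phi_l$.

For $l<L$, we choose $\phi_l$ in this way so that (C.2) holds at every legible node. The width of layer $l$ is then $a_l-a_{l-1}\le m_l$.

**Step 2 (The last layer).** Suppose that adjacent nodes $v,u$ have labels and that $(q_v,q_u)$ is a forward edge. Let $(T,\nu)$ be the entry of the label of $v$ for this edge, and put

$$
\hat z_{vu}=Z_{T,\nu}(t_v^{L-1},t_u^{L-1}),\qquad \hat z_{uv}=R_{q_vq_u}\hat z_{vu}.
\tag{C.7}
$$

The second identity then holds for both orientations. A legible node can compute

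$$
E(v)=\min_{z\in\mathbb S^D}\ \max_{u\in\mathcal N(v)}|\hat z_{vu}-z|.
$$

Extend $E$ as in Step 1, and take the positive part of the extension. Also define

$$
\mathrm{pen}(v)=\zeta(x_v)+\sum_{u\in\mathcal N(v)}\zeta(x_u)+\sum_{q'\in V(Q)}\Big|\sum_{u\in\mathcal N(v)}\chi_{q'}(x_u)-\sum_{q\in\mathcal N(q')}\chi_q(x_v)\Big|.
$$

This is a Lipschitz function of $s_v$ and the summed messages. It vanishes at clean nodes and is at least $1$ at nodes that are not legible. The last layer is

$$
h_v^L=\min\{1,\ \mathrm{pen}(v)+E(v)\}\in[0,1].
$$

**Step 3 (Large graphs nearly pass).** We show that for every $K\ge1$, there is a graph $G_K$ with $|V(Q)|K$ nodes and

$$
\bar h(G_K)\le CK^{-1/D}.
\tag{C.8}
$$

Take an equal-area partition $\Omega_1,\dots,\Omega_K$. For each forward edge $(q,q')$, the matrix with entries $K\mu(R_{qq'}\Omega_i\cap\Omega_j)$ is doubly stochastic. By Birkhoff's theorem, there is a permutation $\pi_{qq'}$ such that $R_{qq'}\Omega_i$ meets $\Omega_{\pi_{qq'}(i)}$ for all $i$.

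Let $G_K$ have nodes $(q,i)$, and join $(q,i)$ to $(q',\pi_{qq'}(i))$ for each forward edge. This is a cover. Choose any $z_{(q,i)}\in\Omega_i$. On every edge,

$$
|z_u-R_{q_vq_u}z_v|\le CK^{-1/D}.
\tag{C.9}
$$

Choose the $A_v$ by Lemma C.2. Let the label $\lambda_v$ consist of $q_v$ and the pairs $(T_{vu},\nu_{vu})$, and set $x_v=o_{\lambda_v}+\beta A_vz_v/M$. Every node is clean, and $y_v=A_vz_v$.

By (C.9), $|z_w-R_{v\to w}z_v|\le CK^{-1/D}$ for all $w\in\mathcal B(v,u)$. On a forward edge, (C.3) and (C.5) therefore give

$$
\big|(t_v^{L-1},t_u^{L-1})-T_{vu}z_v\big|\le CK^{-1/D}.
$$

By (C.6), $|\hat z_{vu}-z_v|\le CK^{-1/D}$. By (C.7) and (C.9), the same bound holds for $|\hat z_{uv}-z_u|$. Thus $E(v)\le CK^{-1/D}$ at every node, which proves (C.8).

**Step 4 (Small graphs fail).** We show that

$$
\bar h(H)\ge cn^{-1/D}\qquad\text{for all }H\in\mathcal G_n.
\tag{C.10}
$$

Let $H$ have $N\le n$ nodes, and put $\eta=\bar h(H)$. We may assume $\eta\le1/2$. Call $v$ *good* if $h_v^L<1$. At most $\eta N$ nodes are not good.

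A good node $v$ is legible, and there is $z_v\in\mathbb S^D$ with $|\hat z_{vu}-z_v|\le h_v^L$ for all its neighbors $u$. By (C.7), adjacent good nodes satisfy

$$
|z_u-R_{q_vq_u}z_v|\le h_u^L+h_v^L.
\tag{C.11}
$$

A spherical cap of Euclidean radius $r\le1$ has measure between $cr^D$ and $Cr^D$. Set $r=c_0n^{-1/D}$, with $c_0\le1$ small enough that $n$ such caps have total measure at most $1/2$. Let $k_z$ be the probability density with respect to $\mu$ that is proportional to $\omega\mapsto(1-|\omega-z|/r)_+$. Its normalizing constant is at least $cr^D$, and so

$$
\|k_z-k_{z'}\|_1\le C|z-z'|/r.
$$

Moreover, $k_{Rz}\circ R=k_z$ for every rotation $R$. Define

$$
F_q=\sum_{v\text{ good},\ q_v=q}k_{z_v},\qquad F=\sum_{q\in V(Q)}F_q.
$$

Fix an edge $qq'$ of $Q$. The edges of $H$ between good nodes of colors $q$ and $q'$ form a matching. A good node of either color that is left unmatched has a neighbor that is not good, so there are at most $\Delta\eta N$ such nodes. Summing (C.11) over the matching gives

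$$
\|F_{q'}\circ R_{qq'}-F_q\|_1\le C\eta N/r+\Delta\eta N\le C\eta N/r.
$$

The rotations on the spanning tree are trivial. Hence $\|F_q-F_{q'}\|_1\le C\eta N/r$ for all colors $q,q'$. Using the edge that carries $R_i$, we conclude that

$$
\|F\circ R_i-F\|_1\le C\eta N/r,\qquad 1\le i\le p.
$$

On the other hand, $\int F\,d\mu\ge N/2$, and the support of $F$ has measure at most $1/2$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Var}_\mu(\sqrt F)=\int F\,d\mu-\Big(\int\sqrt F\,d\mu\Big)^2\ge\frac12\int F\,d\mu\ge\frac N4.
$$

Apply (C.1) to $\sqrt F$ and use $(\sqrt a-\sqrt b)^2\le|a-b|$. This gives $\kappa N/4\le pC\eta N/r$. Thus $\eta\ge cr$, which is (C.10).

**Step 5 (Normalization and conclusion).** We rescale the layers in order. Let $\tilde s$ be the state with the earlier blocks already rescaled, and let $s$ be the corresponding original state. Put

$$
\tilde\psi_l(\tilde s)=\gamma_l\psi_l(s),\qquad \tilde\phi_l(\tilde s,\omega)=\alpha_l\phi_l(s,\omega/\gamma_l).
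$$

Choosing first $\gamma_l$ and then $\alpha_l$ to be small positive constants makes both maps $1$-Lipschitz, with values in unit balls. The new layer outputs $\alpha_lh_v^l$.

The pooled output is now $\Phi=\alpha_L\bar h\in[0,1]$. By (C.10) and (C.8), there are constants $c_2,C_2>0$ such that

$$
\Phi\ge c_2n^{-1/D}\ \text{ on }\mathcal G_n,\qquad \Phi(G_K)\le C_2K^{-1/D}.
$$

For part 1, take $f=1-\Phi$. Then $e_\infty(f,0)=1$, while $e_n(f,0)\le1-c_2n^{-1/D}$.

For part 2, take $f_n=(c_2n^{-1/D}-\Phi)_+$ and $K=\lceil(2C_2/c_2)^D\rceil n$. Then $f_n$ vanishes on $\mathcal G_n$, and $f_n(G_K)\ge c_2n^{-1/D}/2$. Both readouts are $1$-Lipschitz, and clipping them to $[0,1]$ does not change the outputs. ∎

**Proof of the lower bounds in Theorem 4.1.** The zero network can be realized with all hidden widths equal to zero. The pair $(f_n,0)$ is therefore admissible, and $\mathrm{gen}_n(m)\ge cn^{-1/D}$. Also, $|f_n(G_K)-f_n(H)|\ge cn^{-1/D}$ for every $H\in\mathcal G_n$, so $\mathrm{sk}_n(m)\ge cn^{-1/D}$. ∎

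**ReLU maps.** All maps in the construction act between spaces of dimension at most $C$. Clamp the input of each map to a box containing its attainable inputs, and interpolate linearly on a fine regular triangulation. This multiplies the Lipschitz constants by at most $C$. For a fine enough mesh, it changes $\Phi$ by at most $c_2n^{-1/D}/8$ on every graph. Lowering the threshold in $f_n$ to $7c_2n^{-1/D}/8$ and rescaling as in Step 5 then preserves part 2. The new maps are continuous and piecewise linear, so they are ReLU networks [2], with sizes that depend on $n$.

**Networks without skip connections.** Suppose that layer $l$ may read only $h^{l-1}$, and that the hidden widths are at most $w\ge d$. The upper bounds hold with $D(w,\dots,w)$, since such networks belong to our model. For a lower bound, run the construction with $a_l=\min\{w,\ d+(\Delta-1)a_{l-1}\}$, and let each hidden layer output a rescaled copy of the entire state $s^l\in\mathbb R^{a_l}$. This gives the lower bounds with $D=\min\{2w,D(\infty)\}$. The two exponents agree once $w\ge D(\infty)/2$. For smaller $w$, we do not determine the exact exponent of this restricted class.
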